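\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\end{trivlist}}

\begin{document}

\title[Exponential dimension with two types of voters]{A short proof that complete simple games with two types of voters can have exponential dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent \textbf{Abstract:} The dimension of a simple game is the least number of weighted games whose intersection it is. Kurz proved that for every positive integer $k$ some complete simple game with $4k$ voters of two types has dimension at least $A(2k,4;k)\ge\frac{1}{2k}\binom{2k}{k}$, where $A$ denotes the maximum size of a constant weight code. We give a shorter, self-contained proof. It uses the game in which a proposal needs a strict majority of all voters or a strict majority of a fixed half of them. The same argument yields, without any codes, the $k$th Catalan number as a lower bound. We also show that the dimension of this game equals the clique covering number of the Johnson graph $J(2k,k)$.}

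\section{Introduction}
\noindent
A simple game records which sets of voters can pass a proposal. The rules that are easiest to write down are the weighted ones, where the total weight of the supporters is compared with a quota. Every simple game arises by imposing several weighted rules at once, and its dimension tells how many are needed. Taylor and Zwicker \cite{taylor1999simple} gave games whose dimension is exponential in the number $n$ of voters, and Olsen, Kurz, and Molinero \cite{olsen2016construction} reached $2^{n-o(n)}$ with the help of codes. For complete simple games, in which the voters can be ranked by influence, O'Dwyer and Slinko \cite{odwyer2017growth} obtained exponential growth using more and more types of voters. Kurz \cite[Theorem~3.7]{kurz2020note} then proved that two types suffice: if $n=4k$, there is such a game of dimension at least $A(2k,4;k)\ge 4\cdot 2^{n/2}/n^2$. His proof, the only earlier one that we know, places an optimal constant weight code on one class of voters. It applies an upper bound on the size of codes to find an equally large code with different parameters on the other class, matches the two codes, and builds a trade for each pair of the resulting losing coalitions.

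We simplify this proof by raising both thresholds of Kurz's game by one. After this change one and the same set of indices, taken in both classes, is a losing coalition of the required kind. The second code, the upper bound on the size of codes, and the matching all disappear. What remains is a single inequality, Lemma~\ref{lemma_main}, which concerns arbitrary $k$-element sets. It gives Kurz's bound at once. Combined with a direct count, it also gives the lower bound $\frac{1}{k+1}\binom{2k}{k}$, which is never smaller and involves no code at all. In fact the lemma loses nothing for our game, whose dimension turns out to be the clique covering number of the Johnson graph $J(2k,k)$.

Several ingredients are inherited. Bounding the dimension by losing coalitions that pairwise need different weighted games is the method of Kurz and Napel \cite[Observation~1]{kurz2016dimension}. Trading one strong voter for two weak ones is the mechanism of both \cite{odwyer2017growth} and \cite{kurz2020note}. Losing coalitions given by one word written twice, the second time complemented, occur in the example of Taylor and Zwicker, see \cite[Section~3]{olsen2016construction}. The lower bound on $A(2k,4;k)$, whose proof we include, is due to Graham and Sloane \cite{graham1980lower}.

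Section~\ref{sec_preliminaries} collects the definitions. Section~\ref{sec_results} starts with the proof of Kurz's theorem, which relies on no cited result, and continues with the refinements.

\section{Preliminaries}
\label{sec_preliminaries}

Throughout, $N$ is a finite set of $n$ voters, and its subsets are called \emph{coalitions}.

\begin{Definition}
A \emph{simple game} is a function $v\colon 2^N\to\{0,1\}$ that is monotone with respect to inclusion and satisfies $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise.
\end{Definition}

\begin{Definition}
For voters $i,j$ of a simple game $v$, let $i\sqsupset j$ mean that $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The game is \emph{complete} if $\sqsupset$ is a total preorder. Two voters have the same \emph{type} if both $i\sqsupset j$ and $j\sqsupset i$ hold.
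\end{Definition}

\begin{Definition}
Given a quota $q>0$ and weights $w_i\ge 0$ of total at least $q$, the \emph{weighted game} $[q;w]$ is the simple game in which $S$ wins exactly if $w(S):=\sum_{i\in S}w_i\ge q$. A coalition wins in the \emph{intersection} $u_1\wedge\dots\wedge u_d$ of simple games on $N$ exactly if it wins in each $u_h$. The \emph{dimension} of $v$ is the least number of weighted games with intersection $v$.
\end{Definition}

All our results concern the following games.

\begin{Example}
\label{ex_game}
Let $k\ge 1$. Take $2k$ \emph{seniors} $N_1=\{1,\dots,2k\}$ and $2k$ \emph{juniors} $N_2=\{1',\dots,(2k)'\}$. In the simple game $v_k$ on $N=N_1\cup N_2$, a coalition $S$ wins exactly if
$$
  \#(S\cap N_1)>k\qquad\text{or}\qquad \#S>2k.
$$
\end{Example}

Replacing a senior by a senior, or a junior by a junior, changes neither of the two counts, and replacing a junior by a senior lowers neither. Moreover, $\{1,\dots,k,k+1\}$ wins while $\{1,\dots,k,1'\}$ loses. Hence $v_k$ is complete and has exactly two types of voters.

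\section{Results}
\label{sec_results}

By a \emph{$k$-set} we mean a $k$-element subset of $N_1$. For $X\subseteq N_1$ we put $X'=\{i'\,:\,i\in X\}$. If $X$ is a $k$-set, then $X\cup X'$ has $k$ seniors and $2k$ members, so it loses in $v_k$.

\begin{Lemma}
\label{lemma_main}
Suppose that every winning coalition of $v_k$ wins in $[q;w]$. If $X$ and $Y$ are $k$-sets such that $X\cup X'$ and $Y\cup Y'$ both lose in $[q;w]$, then $\#(X\cup Y)\le k+1$.
\end{Lemma}
\begin{Proof}
Assume $\#(X\cup Y)\ge k+2$ and pick $i\in Y\setminus X$. Then $X\cup\{i\}$ has $k+1$ seniors, and $(Y\setminus\{i\})\cup X'\cup Y'$ has at least $(k-1)+(k+2)>2k$ members. Both coalitions win, so adding their weights gives the contradiction
$$
  2q\le w(X)+w(Y)+w(X'\cup Y')\le w(X\cup X')+w(Y\cup Y')<2q.
$$
\end{Proof}

Call a family of $k$-sets a \emph{code} if $\#(X\cup Y)\ge k+2$ for any two distinct members $X,Y$. The characteristic vectors of $X$ and $Y$ have Hamming distance $2(\#(X\cup Y)-k)$. So these families are precisely the binary codes of length $2k$, minimum distance at least $4$, and constant weight $k$, whose maximum size is denoted by $A(2k,4;k)$. We can now prove Kurz's theorem.

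\begin{Theorem}
\label{thm_main}
For every integer $k\ge 1$, the complete simple game $v_k$, which has $n=4k$ voters of two types, has dimension at least
$$
  A(n/2,4;n/4)\ge\binom{n/2}{n/4}\cdot\frac{2}{n}\ge\frac{4\cdot 2^{n/2}}{n^2}.
$$
\end{Theorem}
\begin{Proof}
Write $v_k$ as an intersection of $d$ weighted games. For each $k$-set $X$, the coalition $X\cup X'$ loses in one of them. By Lemma~\ref{lemma_main}, distinct members of a code need distinct games. Hence $d\ge A(2k,4;k)$.

The two displayed inequalities are classical. If two $k$-sets differ by the exchange of one element, then their sums differ modulo $2k$. Sorting the $k$-sets by their sum modulo $2k$ therefore splits them into $2k$ codes, one of which has at least $\binom{2k}{k}/(2k)$ members; this is the argument of \cite{graham1980lower}. Finally, $2^{2k}=2+\sum_{j=1}^{2k-1}\binom{2k}{j}\le 2k\binom{2k}{k}$.
\end{Proof}

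This completes the proof of \cite[Theorem~3.7]{kurz2020note}. The rest of the section shows how much more Lemma~\ref{lemma_main} gives.

The \emph{Johnson graph} $J(2k,k)$ has the $k$-sets as its vertices, with $X$ and $Y$ adjacent if $\#(X\cup Y)=k+1$. Its \emph{clique covering number} $\theta_k$ is the least number of cliques that together contain all vertices. In this language, Lemma~\ref{lemma_main} says that the $k$-sets $X$ for which $X\cup X'$ loses in $[q;w]$ form a clique. The cliques are well understood, see e.g.\ \cite[Theorem~2.1]{jorgensen2025clique}, and we recall the argument.

\begin{Lemma}
\label{lemma_cliques}
The members of a clique of $J(2k,k)$ all contain a common set $K\subseteq N_1$ of size $k-1$, or they all lie in a common set $U\subseteq N_1$ of size $k+1$. In particular, a clique has at most $k+1$ members.
\end{Lemma}
\begin{Proof}
We may assume that the clique has at least two members. Fix one of them, $X$. Every other member has the form $(X\setminus\{a\})\cup\{b\}$, and we view it as an edge $ab$ between $X$ and $N_1\setminus X$. Two disjoint edges would give members whose union has size $k+2$. So the edges meet pairwise and, as a bipartite graph has no triangle, they share a vertex. If this vertex is $a\in X$, take $K=X\setminus\{a\}$. If it is $b\notin X$, take $U=X\cup\{b\}$. In either case exactly $k+1$ of the $k$-sets satisfy the stated condition.
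\end{Proof}

Thus each weighted game in a representation of $v_k$ takes care of at most $k+1$ of the $\binom{2k}{k}$ losing coalitions $X\cup X'$. This proves the following bound without any use of codes.

\begin{Corollary}
\label{cor_catalan}
For every $k\ge 1$, the dimension of $v_k$ is at least the Catalan number $c_k=\frac{1}{k+1}\binom{2k}{k}$.
\end{Corollary}

No two members of a code share a subset of size $k-1$, so $A(2k,4;k)\le\frac1k\binom{2k}{k-1}=c_k$. Hence the corollary is at least as strong as the bound on the dimension in Theorem~\ref{thm_main}.

Conversely, one weighted game can take care of a whole clique. The idea of treating losing coalitions near a common set by a single weighted game was used by Olsen \cite{olsen2017covering} for general simple games.

\begin{Proposition}
\label{prop_exact}
For every $k\ge 1$, the dimension of $v_k$ equals $\theta_k$.
\end{Proposition}
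\begin{Proof}
By Lemma~\ref{lemma_main}, a representation of $v_k$ by $d$ weighted games yields $d$ cliques that cover all $k$-sets. So the dimension is at least $\theta_k$.

For the converse, we assign to each clique $\mathcal{F}$ a weighted game $[q;w]$ with two properties. First, $w(S)\ge q$ for every winning coalition $S$ of $v_k$. Second, $w(T)<q$ for every losing coalition $T$ of $v_k$ that contains $X'$ for some $X\in\mathcal{F}$. Lemma~\ref{lemma_cliques} leaves two cases.
\begin{itemize}
\item All members of $\mathcal{F}$ contain $K$, where $\#K=k-1$. Give weight $0$ to the voters in $K'$, weight $k+1$ to the other juniors, and weight $k+2$ to the seniors, and let $q=(k+1)(k+2)$. The coalition $S$ has at least $k+1$ seniors or at least $k+2$ voters outside $K'$, so $w(S)\ge q$. The coalition $T$ has at most $k+1$ voters outside $K'$, of which at most $k$ are seniors, so $w(T)\le(k+1)^2+k<q$.
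\item All members of $\mathcal{F}$ lie in $U$, where $\#U=k+1$. Give weight $1$ to the voters in $U'$ and weight $k+1$ to all other voters, and let $q=(k+1)^2$. The coalition $S$ has at least $k+1$ voters outside $U'$, or it consists of $U'$ and $k$ further voters, so $w(S)\ge q$. The coalition $T$ consists of $X'\subseteq U'$ and at most $k$ further voters, so $w(T)\le k+k(k+1)<q$.
\end{itemize}
Let $u$ be the intersection of the games assigned to $\theta_k$ cliques that cover all $k$-sets. Every winning coalition of $v_k$ wins in $u$, and every losing coalition of $v_k$ with at least $k$ juniors loses in $u$. A losing coalition of $v_k$ with fewer juniors still loses after juniors are added until it has exactly $k$ of them. By monotonicity it loses in $u$ as well. Hence $u=v_k$.
\end{Proof}

The computations of J{\o}rgensen \cite[Table~1]{jorgensen2025clique} now show that $v_1,\dots,v_6$ have the dimensions $1$, $2$, $6$, $14$, $46$, and $132$. The game $v_8$ has dimension $c_8=1430$, whereas $A(16,4;8)\le 1280$, see \cite[Theorem~4.12 and Remark~4.13]{jorgensen2025clique}.

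For all $k$, Corollary~\ref{cor_catalan} is sharp up to a constant factor. Indeed, Pikhurko \cite[Theorem~1.1]{pikhurko2024constructions} proved that for all integers $m>r\ge 1$ one can choose at most $\frac{6.239}{r+1}\binom{m}{r}$ subsets of size $r$ of an $m$-element set such that every subset of size $r+1$ contains a chosen one. For $k\ge 2$ take $m=2k$ and $r=k-1$. The $k$-sets that contain a given chosen set form a clique, so $\theta_k\le 6.239\,c_k$, cf.\ \cite[Proposition~5.1]{jorgensen2025clique}. The dimension of $v_k$ is therefore of order $2^{n/2}/n^{3/2}$, where $n=4k$. This upper bound concerns the games $v_k$ only, and we do not claim that they have the largest dimension among the complete simple games with two types of voters.

\end{document}
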